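# Exploring Heterogeneous New Products under Assortment Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform with $c$ display slots must learn the quality of new products from reviews, which only purchases generate. Baek, Dinev and Lykouris found the regret-minimizing policy when the new products share one prior and a single review reveals quality. We allow any number of new products with different priors, different cold-start demand, and finitely many noisy reviews before quality is revealed. We give a policy that is exactly optimal in their setting and has at most 45 times the optimal regret in ours, whatever the capacity and the scale of the parameters. The guarantee carries an additive term only if an unproven product can look more attractive than a displayed incumbent. Approximation is unavoidable: computing an optimal assortment is NP-hard already with two slots. Moreover, no index of the prior gives the optimal order of exploration.

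## 1 Introduction

A newly listed product earns reviews only if it is displayed, and displaying it takes a slot from a product that is known to sell. Baek, Dinev and Lykouris [BDL26] model this tension with multinomial logit (MNL) customers, *incumbents* of known quality, and *entrants* of unknown quality. Their main result (Theorem 4.1 there) is that a threshold rule, Exploration with Fictitious Assortments (EFA), minimizes infinite-horizon regret.

That theorem needs the entrants to be interchangeable, so that the only decision is how many to show. Symmetry fails once the platform has side information about its listings. It also fails when reviews are noisy, because identical entrants soon acquire different posteriors. Beyond the symmetric case, [BDL26] solve two heterogeneous entrants with two slots, and one entrant with noisy reviews. They leave the general problem open. We consider two questions.

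1. *Can the entrants be ranked by an index of their priors?* Such a ranking would give a direct extension of EFA.
2. *If they cannot, how close to optimal can an efficient policy be?* It must decide which entrants to show and how many, and both decisions change with every review.

### 1.1 Our contribution

**Model.** We keep the customers, the capacity constraint and the regret of [BDL26]. Each entrant now has its own prior and review process, and its demand may depend arbitrarily on its reviews (Section 2).

**Our results.**

1. **Structure.** Optimal policies display the products with the largest *fictitious weights*. They never explore more entrants than the threshold of EFA permits (Section 3).
2. **A near-optimal policy.** Exploration with Slot Lotteries (ESL) is exactly optimal on the instances covered by the main theorem of [BDL26]. On general instances,
$$\mathrm{Reg}(\mathrm{ESL})\le 45\,(\mathrm{Reg}^\star+\Delta),$$
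where $\mathrm{Reg}^\star$ is the optimal regret and $\Delta=0$ when exploration is costly. The bound can be attained in polynomial time per round (Section 4). To our knowledge, no such guarantee was known for three or more heterogeneous entrants, or for two or more entrants with noisy reviews.
3. **Index policies fail.** No index is optimal, which answers a question in Section 6.2 of [BDL26]. Exact optimization is NP-hard (Section 5).

**Main modeling assumptions.** Entrants are independent and all sales earn the same reward. As in the noisy model of [BDL26], quality is revealed after finitely many reviews, which keeps regret finite. With noisy reviews we also exclude exact ties, a condition met by every atomless prior.

### 1.2 Related work

**Learning through assortments.** The closest work is [BDL26]. We take the model from it, and Section 3 extends its decomposition of regret into epochs. In MNL-bandits [AAGZ19], customers already know the qualities and every choice is informative, so the learning problem is different.

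**Adaptive probing.** Approximation algorithms are known for maximizing reward in Bayesian bandits [GM13] and for probing independent random variables [FLX18]. A multiplicative guarantee on reward gives none on regret. Those models also lack our cost of exploration, which depends on the products being displaced.

**Scheduling and testing.** Our policy borrows several ideas. Sharing slots in proportion to weights is weighted round robin [KC03], in the capped form of [BBEM12]. Balancing the cost of speed against the cost of waiting comes from speed scaling [AF07, BPS09]. The median threshold is in the spirit of [SC84], and our tie-breaking is the ratio rule of $k$-of-$n$ testing [BÜ99]. Letting the analysis see hidden values is a form of information relaxation [BSS10]. The difficulty specific to our setting is that waiting costs and slot costs are both unknown, correlated, and learned differently by different policies.

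## 2 Model

There are $m\ge1$ entrants and at least $c$ incumbents. Product $j$ has a true *weight* (attraction parameter) $w_j\ge0$. The outside option has weight 1, and a sale earns 1. The incumbents' weights are known, and $w^\circ$ denotes the $c$-th largest of them.

Entrant $i$ has a bounded random weight and an integer $k_i\ge1$. Each of its first $k_i-1$ purchases produces a review from a finite set. The $k_i$-th review is $w_i$ itself, after which $i$ is *known*. The joint law of an entrant's weight and reviews is arbitrary and known. Different entrants are independent.

The *state* $x$ records the reviews so far, and $J$ is the set of unknown entrants. For $i\in J$, let $\theta_i$ be the top of the support of its posterior. Customers give $i$ a *perceived weight* $v_i$, a known function of its reviews with $0<v_i\le\max(\theta_i,w^\circ)$. Known products are perceived at their true weights. In each round:

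1. The platform offers a set $S$ of at most $c$ products, of total perceived weight $W(S)$.
2. The customer buys each product in $S$ with probability equal to its perceived weight divided by $1+W(S)$.
3. If an unknown entrant is bought, its next review appears.

An instance is *noiseless* if every $k_i=1$. It is *homogeneous* if, in addition, all entrants have the same prior and perceived weight. This is the main model of [BDL26]. For instances that are not noiseless we assume:

**(T)** For entrants $i\ne j$ and every value $\theta$ that $\theta_i$ can take, $\Pr(w_j=\theta)=0$.

**Notation.** In a given state, $a_1\ge a_2\ge\cdots$ are the known weights, $A_r=a_1+\dots+a_r$, and $U=S\cap J$. The true weights of all products are $w_{(1)}\ge w_{(2)}\ge\cdots$. Put
$$\omega=w_{(c)},\qquad W^\star=\sum_{r\le c}w_{(r)},\qquad \beta=\frac1{1+W^\star},\qquad b=\mathbb E[\beta\mid x].$$
A state is *terminal* if $\theta_i\le a_c$ for all $i\in J$. Equivalently, $W^\star=A_c$ almost surely given $x$.

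**Objective.** Let $\mathrm{OPT}=1-\beta$, and let $R_t$ be the reward in round $t$. The regret of a policy is $\mathrm{Reg}(\pi)=\liminf_{T}\mathbb E\sum_{t\le T}(\mathrm{OPT}-R_t)$, and $\mathrm{Reg}^\star$ is its infimum over all policies. A round with assortment $S$ has expected regret $C(S)/(1+W(S))$, where
$$C(S)=1-b\,(1+W(S))=\mathbb E[\beta\,(W^\star-W(S))\mid x].$$

If customers overrate an entrant, $\mathrm{Reg}^\star$ can be negative, and a purely multiplicative guarantee has no meaning. Let $\Delta$ be the expected number of pairs $(i,n)$, $0\le n<k_i$, for which the perceived weight of $i$ after $n$ reviews exceeds $w^\circ$. We call exploration *costly* if $\Delta=0$. In a noiseless instance, $\Delta$ simply counts the entrants with $v_i>w^\circ$.

Let $u_i=\min(v_i,w^\circ)$. Define $\bar C(S)\ge0$ by replacing $v_i$ with $u_i$ in $C(S)$. The *adjusted regret* is $\overline{\mathrm{Reg}}(\pi)=\mathbb E\sum_t\bar C(S_t)/(1+W(S_t))$. The following lemma is proved in Appendix A.

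**Lemma 2.1.** *Every policy satisfies $\mathrm{Reg}\le\overline{\mathrm{Reg}}\le\mathrm{Reg}+\Delta$. A policy with finite regret reaches a terminal state almost surely.*

## 3 The structure of optimal exploration

Set $V=0$ on terminal states. On other states, define $V$ by recursion on the number of outstanding reviews:
$$V(x)=\min_{S:\,U\neq\emptyset}\frac{C(S)+\sum_{i\in U}v_iV_i(x)}{\sum_{i\in U}v_i}.$$
Here $V_i(x)$ is the expectation of $V$ after one more review of $i$. The *fictitious weight* of $i\in J$ is $\gamma_i=v_i\,(1+(V-V_i)/b)$. For a known product, $\gamma_j=w_j$.

**Theorem 3.1.** *For any instance:*

*(a) $\mathrm{Reg}^\star$ is the value of $V$ at the initial state. A policy is optimal if and only if, almost surely, it always offers an assortment of maximum total fictitious weight. This maximum equals $1/b-1$.*

*(b) In a non-terminal state, such an assortment consists of $\ell\ge1$ unknown entrants and known products of total weight $A_{c-\ell}$, where*
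$$A_{c-\ell}+\ell\,a_{c-\ell+1}\le 1/b-1.\tag{1}$$

Inequality (1) is the test $\alpha_t(\ell)\le\mathrm{OPT}_t$ of [BDL26], and EFA uses the largest feasible $\ell$ that passes it. Thus its threshold remains an upper bound under heterogeneity and noise.

*Proof.* Define the slack
$$\sigma(S)=C(S)-\sum_{i\in U}v_i(V-V_i)=1-b\Big(1+\sum_{j\in S}\gamma_j\Big).$$
In a non-terminal state, its minimum over sets with $U\ne\emptyset$ is zero by the definition of $V$. If $U=\emptyset$, then $\sigma=C>0$. In a terminal state, $V=V_i=0$ and $v_i\le a_c$, so the minimum is again zero.

The expected regret of a round equals the expected decrease of $V$ plus $\sigma(S)/(1+W(S))$. The function $V$ is bounded. Hence every policy that reaches a terminal state almost surely has regret equal to the initial value of $V$ plus $\mathbb E\sum_t\sigma(S_t)/(1+W(S_t))$. This covers every policy of finite regret, by Lemma 2.1. It also covers every zero-slack policy, which explores in all non-terminal states. Part (a) follows.

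For (b), a maximizer has zero slack, so $\ell\geq 1$, and its known part must have the largest possible weight $A_{c-\ell}$. It omits a known product of weight at least $a_{c-\ell+1}$. Therefore $\gamma_i\ge a_{c-\ell+1}$ for each $i\in U$, and summing gives (1). ∎

In a homogeneous instance all $V_i$ coincide. It is then optimal to show any $\ell$ unknown entrants with the best $c-\ell$ known products, where $\ell\le\min(c,|J|)$ minimizes $C/\ell$. Equivalently, $\ell$ minimizes
$$\varphi_\ell=\frac{1/b-1-A_{c-\ell}}{\ell},\qquad\text{which satisfies}\qquad(\ell+1)\varphi_{\ell+1}=\ell\varphi_\ell+a_{c-\ell}.\tag{2}$$
Since $\varphi_{\ell+1}\le\varphi_\ell$ exactly when $\ell+1$ passes (1), this recovers EFA.

## 4 Near-optimal exploration with heterogeneous entrants

In general, the fictitious weights depend on an exponentially large recursion. Section 4.1 gives a policy that avoids it, and the remaining subsections prove its guarantee.

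### 4.1 The policy

The policy splits regret at a median $z$ of the final cutoff $\omega$. Regret from levels above $z$ is roughly additive over entrants, and we address it by sharing slots in proportion to upside. Regret from levels below $z$ is addressed by exploring entrants that are certain to require exploration.

In a non-terminal state, choose $z$ with $\Pr(\omega\le z\mid x)\ge\frac12$ and $\Pr(\omega\ge z\mid x)\ge\frac12$. Then $z\ge a_c$. For $i\in J$, put $\xi_i=(w_i-z)^+$, and define
$$D_0=1+\sum_{r\le c}\max(a_r,z),\qquad g_i=\mathbb E\Big[\frac{\xi_i}{D+\xi_i}\,\Big|\,x\Big],\qquad H=\sum_{i\in J}g_i.$$
Here $D$ is the first of $D_0,\frac65D_0,(\frac65)^2D_0,\dots$ for which $H\le\frac25$. Each step multiplies $H$ by at least $\frac56$, so $D>D_0$ implies $H>\frac13$. Let
$$P(\ell)=\frac1D\sum_{r=c-\ell+1}^{c}(a_r-a_c),\qquad \ell^\star=\max\{\ell\le c:P(\ell)\le H\}\ \ge1.$$

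The *priority order* sorts $J$ by decreasing $\theta_i$. In a noiseless instance, ties at a value above $w^\circ$ are broken by decreasing $\psi_i/d_i$, where $\psi_i=\Pr(w_i=\theta_i)$ and $d_i=(\theta_i-u_i)/v_i$. Remaining ties are broken by label.

A *candidate* is a vector $y\in[0,1]^J$ with integer sum $\ell\in\{1,\dots,c\}$, together with a *score* $\Gamma(y)$. There are two families.

- **Priority candidates.** Whenever the $\ell$-th entrant in the priority order has $\theta_i>a_{c-\ell+1}$, let $y$ indicate the first $\ell$ entrants. Its score is
$$\Gamma(y)=\Big(\frac12-H\Big)\sum_iy_i\frac{z-u_i}D.$$
- **Lottery candidates.** Let $n_+$ be the number of positive $g_i$. For each $\ell\le\min(c,n_+)$, let $y_i=\min(1,g_i/\mu)$, with $\mu$ the largest number for which $\sum_iy_i=\ell$. Its score is
$$\Gamma(y)=\frac{1-H}2\Big[\frac{\mu\ell^2}{2\ell^\star}+\sum_iy_i\Big(\frac{g_i}2+\frac{a_c-u_i}D\Big)\Big].$$

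The *cost* of a candidate is $\hat C(y)=1-\hat b\,(1+A_{c-\ell}+\sum_iy_iu_i)$. The parameter $\hat b$ may be any number in $[(1-H)/D,\ b]$. This interval is nonempty by (3) below.

> **Algorithm 1: Exploration with Slot Lotteries (ESL).** In each round:
>
> 1. If the state is terminal, offer the best $c$ known products and skip steps 2–4.
> 2. Among candidates with $\Gamma>0$, select $y$ minimizing $\hat C(y)/\Gamma(y)$.
> 3. Compute a distribution $\Lambda$ over $\ell$-element sets $U\subseteq J$ with marginals $y$.
> 4. Let $S_U$ be $U$ together with the best $c-\ell$ known products. Offer $S_U$ with probability $\Lambda(U)(1+W(S_U))/Z$, where $Z$ normalizes.

For step 3, use systematic sampling [Mad49]. Lay half-open intervals of lengths $y_i$ end to end, and select those hit by a uniformly random shift of the integers. The resulting distribution has at most $|J|+1$ sets in its support.

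**Theorem 4.1.** *For any instance,*
$$\mathrm{Reg}(\mathrm{ESL})\le45\,(\mathrm{Reg}^\star+\Delta).$$
*In particular, ESL is a 45-approximation when exploration is costly. For any homogeneous instance, ESL with $\hat b=b$ is exactly optimal.*

**Remark 4.1.** With $\hat b=(1-H)/D$ and finitely supported posteriors, a round takes time polynomial in the size of the current data. The median is found by computing, at each support point, the distribution of the number of weights that reach it. The choice $\hat b=b$ requires the expected ex-post optimum, just as EFA does.

### 4.2 The guarantee for ESL (Proof of Theorem 4.1)

Fix a policy $\pi$ of finite regret. Draw one *realization* of all weights and review sequences. Run ESL and $\pi$ on it, with independent customers and independent internal randomness. We attach a price to every review. The regret of $\pi$ will bound the total price, and ESL will collect prices at a rate comparable to its own regret.

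Write $e=(i,n)$ for the $n$-th review of $i$. Let $v_e,u_e,\theta_e$ be the values of $v_i,u_i,\theta_i$ just before it. Let $T(e)\le\infty$ be the round in which $\pi$ obtains $e$.

Call $e$ *needed* if fewer than $c$ products other than $i$ have true weight at least $\theta_e$. In a noiseless instance, count only incumbents and entrants ahead of $i$ in the initial priority order. In either case, $\theta_e>\omega$ implies that $e$ is needed.

Let $\omega_{-j}$ and $W^\star_{-j}$ be the values of $\omega$ and $W^\star$ with entrant $j$ removed. Then $W^\star-W^\star_{-j}=(w_j-\omega_{-j})^+$. Define
$$Y_j=\beta\,(w_j-\omega_{-j})^+,\qquad h_j(x)=\mathbb E\big[Y_j\mid\text{all other true weights, the reviews of }j\text{ in }x\big],$$
$$\Pi(\ell)=\beta\sum_{r=c-\ell+1}^c(w_{(r)}-\omega),\qquad q(s)=\min_{1\le\ell\le c}\frac{s+\Pi(\ell)}\ell.$$
The function $q$ is nondecreasing, and $q(0)=0$. In a state $x$ of ESL, let $e_j$ be the next review of $j\in J$. The *price* of $i\in J$ is
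$$p_i(x)=q\Big(\sum_{j\in J:\,T(e_j)\ge T(e_i)}h_j(x)\Big)+\frac{h_i(x)}2+\beta(\omega-u_i)\,\mathbf 1\{e_i\text{ is needed}\}.$$
All three terms are nonnegative. When ESL obtains a review of $i$ in state $x$, it *collects* $p_i(x)/v_i$.

The proof rests on three lemmas, established in the next three subsections.

**Lemma 4.1.** *In every non-terminal state, some candidate has $\Gamma>0$ and $\hat C\le18\,\Gamma$.*

**Lemma 4.2.** *Conditionally on the history of ESL, every candidate satisfies $\mathbb E\sum_iy_ip_i(x)\ge\Gamma(y)$.*

**Lemma 4.3.** *The expected total collected by ESL is at most $\frac52\overline{\mathrm{Reg}}(\pi)$.*

*Proof of Theorem 4.1.* Condition on the history of ESL in a non-terminal state. The reweighting in step 4 cancels the MNL denominator. The round therefore has expected adjusted regret
$$\frac1Z\sum_U\Lambda(U)\,\bar C(S_U)\le\frac{\hat C(y)}Z,$$
where we used $\hat b\le b$.

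The draw and the customer's choice are conditionally independent of the prices. So the expected amount collected in the round is $\frac1Z\mathbb E\sum_iy_ip_i(x)$. By Lemmas 4.1 and 4.2, the adjusted regret is at most 18 times this amount. Terminal rounds have no adjusted regret. Summing over rounds and applying Lemmas 4.3 and 2.1,
$$\mathrm{Reg}(\mathrm{ESL})\le\overline{\mathrm{Reg}}(\mathrm{ESL})\le45\,\overline{\mathrm{Reg}}(\pi)\le45\,(\mathrm{Reg}(\pi)+\Delta).$$
Take $\pi$ to be optimal.

Now let the instance be homogeneous, with $\hat b=b$. Within either family, $\Gamma$ is proportional to $\ell$. For lotteries this holds because $y_i=\ell/|J|$ and $\mu=H/\ell$. Also $\hat C/\ell=b(\varphi_\ell-u)$, where $u$ is the common value of the $u_i$. Hence the selected $\ell$ minimizes $\varphi_\ell$ within its family.

The lottery family, if nonempty, contains every $\ell\le\min(c,|J|)$. The priority family contains every $\ell\le\ell_1$, where $\ell_1=\min(|J|,\#\{r\le c:a_r<\theta\})$ and $\theta$ is the common top value. If $\ell_1<\min(c,|J|)$, then $W^\star\le A_{c-\ell_1}+\ell_1\theta$, so $\varphi_{\ell_1}\le\theta\le a_{c-\ell_1}$. By (2), no larger $\ell$ improves on $\ell_1$. In both families, the selected $\ell$ is thus a global minimizer, and Theorem 3.1 gives optimality. ∎

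### 4.3 Existence of a good candidate (Lemma 4.1)

Let $\Xi=\sum_{i\in J}\xi_i$ and $\rho=D/(D+\Xi)$. Since $W^\star\le cz+\sum_j(w_j-z)^+=D_0-1+\Xi$, and $1-\rho\le\sum_i\xi_i/(D+\xi_i)$, we have
$$\beta\ge\rho/D,\qquad\mathbb E[\rho\mid x]\ge1-H.\tag{3}$$

*Proof of Lemma 4.1.* Every candidate has $\hat C\le1$. The bound $\hat b\ge(1-H)/D$ also gives
$$\hat C(y)\le H+(1-H)\,\frac{D-1-A_{c-\ell}-\sum_iy_iu_i}D.\tag{4}$$

When $H>0$, let $y^\star$ be the lottery candidate with $\ell=\min(\ell^\star,n_+)$, and put $B=\sum_iy^\star_i(a_c-u_i)/D$. We claim that
$$\Gamma(y^\star)\ge(1-H)\Big(\frac H4+\frac B2\Big).\tag{5}$$
If $\ell=n_+$, then $\sum_iy_i^\star g_i=H$. If $\ell=\ell^\star$, then $\mu\ell^2/\ell^\star+\sum_iy_i^\star g_i=\sum_iy_i^\star(\mu+g_i)\ge H$, because each $i$ has either $y^\star_i=1$ or $y^\star_i\mu=g_i$. In both cases (5) follows.

Let $L=\sum_{r\le c}(z-a_r)^+/D$.

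**Case 1: $D>D_0$.** Here $\frac13<H\le\frac25$, so (5) gives $\Gamma(y^\star)\ge\frac1{18}\ge\hat C(y^\star)/18$.

**Case 2: $D=D_0$ and $L\le H$.** If $H$ were zero, then $z=a_c$ and the state would be terminal. So $H>0$. For $y^\star$, the fraction in (4) equals $L+P(\ell)+B\le2H+B$. As $1-H\ge\frac35$,
$$\hat C(y^\star)\le(1-H)\Big(\frac{11}3H+B\Big)\le\frac{44}3\,\Gamma(y^\star).$$

**Case 3: $D=D_0$ and $L>H$.** Let $\ell=\#\{r\le c:a_r<z\}\ge1$. Only $c-\ell$ known products reach $z$, yet $\omega\ge z$ has positive probability. So at least $\ell$ unknown entrants have $\theta_i\ge z>a_{c-\ell+1}$, and the priority candidate of size $\ell$ exists.

For this candidate, the fraction in (4) equals $L'=\sum_iy_i(z-u_i)/D\ge L>H$. Hence $\hat C\le(2-H)L'$, while $\Gamma=(\frac12-H)L'>0$. The ratio is at most 16, since $H\le\frac25$. ∎

### 4.4 Scores are lower bounds on prices (Lemma 4.2)

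Given the history of ESL, the unknown weights are independent and follow their posteriors. All expectations in this subsection are conditional on that history. The bounds hold for every possible value of the times $T(e)$.

*Proof of Lemma 4.2.* **Priority candidates.** Let $i$ be among the first $\ell$ entrants. At most $c-\ell$ known products reach $\theta_i$, and at most $\ell-1$ unknown entrants are ahead of $i$. Unknown entrants behind $i$ are not counted in a noiseless instance. Otherwise, their weights are almost surely below $\theta_i$ by (T). So $e_i$ is needed. By (3),
$$\mathbb E\,p_i\ge\mathbb E[\beta(\omega-u_i)]\ge\frac{z-u_i}D\,\mathbb E[\rho\,\mathbf 1\{\omega\ge z\}]\ge\Big(\frac12-H\Big)\frac{z-u_i}D.$$

**Lottery candidates.** We first show that
$$\frac{s+P(\ell')}{\ell'}\ge\frac s{\ell^\star}\qquad\text{for }0\le s\le H\text{ and }1\le\ell'\le c.\tag{6}$$
This is clear for $\ell'\le\ell^\star$. For $\ell'>\ell^\star$, convexity of $P$ and $P(1)=0$ give
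$$P(\ell')\ge\frac{\ell'-1}{\ell^\star}P(\ell^\star+1)\ge\frac{(\ell'-1)s}{\ell^\star}.$$
Adding $s\ge s/\ell^\star$ proves (6).

Now work on the event $\{\omega\le z\}$. There $\omega_{-j}\le z$ and $1+W^\star_{-j}\le D+\Xi$. Let $w'$ be a fresh draw from the posterior of $j$, and let $\xi'=(w'-z)^+$. Then
$$h_j=\mathbb E_{w'}\frac{(w'-\omega_{-j})^+}{1+W^\star_{-j}+(w'-\omega_{-j})^+}\ge\mathbb E_{w'}\frac{\xi'}{D+\Xi+\xi'}\ge\rho\,g_j.$$
Since $w_{(r)}\ge a_r$, (3) gives $\Pi(\ell')+\ell'\beta(\omega-a_c)\ge\rho P(\ell')$. Together with (6), this yields
$$q(\rho s)+\beta(\omega-a_c)\ge\rho s/\ell^\star\qquad\text{for }0\le s\le H.$$

If $y_i>0$, then $\theta_i>z\ge\omega$, so $e_i$ is needed. Therefore
$$p_i\ge\rho\Big[\frac1{\ell^\star}\sum_{j:\,T(e_j)\ge T(e_i)}g_j+\frac{g_i}2+\frac{a_c-u_i}D\Big].$$
Because $g_j\ge\mu y_j$, and any two times are comparable,
$$\sum_iy_i\sum_{j:\,T(e_j)\ge T(e_i)}g_j\ \ge\ \frac\mu2\Big(\sum_iy_i\Big)^2=\frac{\mu\ell^2}2.$$
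So on this event, $\sum_iy_ip_i$ is at least $\rho$ times the bracket in the definition of $\Gamma$.

Harris's inequality [Har60] states that two bounded nonincreasing functions of independent random variables are nonnegatively correlated. Both $\rho$ and $\mathbf 1\{\omega\le z\}$ are such functions of the unknown weights. Thus $\mathbb E[\rho\,\mathbf 1\{\omega\le z\}]\ge(1-H)/2$, which completes the proof. ∎

### 4.5 Technical crux: paying for the prices (Lemma 4.3)

In this subsection, $S_t$, $U_t$, $J_t$ and $\ell_t=|U_t|$ refer to the run of $\pi$, and $\lambda_t=1/(1+W(S_t))$. A review is *offered at $t$* if it is the next review of an entrant in $U_t$. With $\Pi(0)=0$, define
$$\mathcal H=\mathbb E\sum_t\lambda_t\sum_{j\in J_t}Y_j,\qquad\mathcal P=\mathbb E\sum_t\lambda_t\Pi(\ell_t),\qquad\mathcal S=\mathbb E\sum_t\lambda_t\sum_{i\in U_t}\beta(\omega-u_i).$$
We claim that
$$\mathcal H\le\overline{\mathrm{Reg}}(\pi),\qquad\mathcal P+\mathcal S\le\overline{\mathrm{Reg}}(\pi).\tag{7}$$

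The adjusted weight of $S_t$ is at most $A_{c-\ell_t}+\sum_{i\in U_t}u_i\le A_c$. The first of these bounds and $a_r\le w_{(r)}$ give the second inequality in (7). For the first inequality, note that $(w_j-\omega_{-j})^+=(w_j-w_{(c+1)})^+$. Moreover,
$$W^\star=c\,w_{(c+1)}+\sum_j(w_j-w_{(c+1)})^+,\qquad A_c\le c\,w_{(c+1)}+\sum_{j\notin J_t}(w_j-w_{(c+1)})^+.$$
Subtracting gives $\sum_{j\in J_t}Y_j\le\beta(W^\star-A_c)$, as required.

We use two further observations. First, an offered review $e$ is obtained with probability $v_e\lambda_t$. Let $f_{e,t}\ge0$ be determined by the realization, the entire run of ESL, and the run of $\pi$ up to its choice of $S_t$. Then
$$\mathbb E\sum_{e:\,T(e)<\infty}\frac{f_{e,T(e)}}{v_e}=\mathbb E\sum_t\lambda_t\sum_{e\text{ offered at }t}f_{e,t}.\tag{8}$$

Second, suppose $\pi$ never obtains a review $e$ of $j$. Its final state is terminal by Lemma 2.1, and posterior supports only shrink. Hence, almost surely,
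$$T(e)=\infty\ \Longrightarrow\ \theta_e\le\omega_{-j}.\tag{9}$$
In that case $h_j=0$ in every state in which $e$ is the next review of $j$.

The last ingredient says that needed reviews cannot be avoided.

**Lemma 4.4.** $\displaystyle\mathbb E\sum_{e\text{ needed}}\frac{\beta(\omega-u_e)}{v_e}\le\mathbb E\sum_{e:\,T(e)<\infty}\frac{\beta(\omega-u_e)}{v_e}.$

If the instance is not noiseless, (9) shows that $\pi$ obtains every needed review, and the lemma is immediate. The noiseless case allows ties and is proved in Appendix B.

*Proof of Lemma 4.3.* We bound the three terms of the price separately.

**First term.** If ESL obtains $e$, let $x(e)$ be its state just before, and put
$$Q_{e,t}=\sum_{j\text{ unknown in }x(e)}h_j(x(e))\,\mathbf 1\{T(e_j)\ge t\},$$
where $e_j$ is the next review of $j$ in $x(e)$. If ESL never obtains $e$, put $Q_{e,t}=0$.

The first term contributes $q(Q_{e,T(e)})/v_e$, which vanishes when $T(e)=\infty$ by (9). Apply (8) and the bound $q(s)\le(s+\Pi(\ell_t))/\ell_t$. The expected total is at most
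$$\mathcal P+\mathbb E\sum_t\sum_{e\text{ offered at }t}\frac{\lambda_t}{\ell_t}\,Q_{e,t}.\tag{10}$$

Fix $e$, $t$, an entrant $j$, and $0\le n<k_j$. Let $F=\lambda_t/\ell_t$ if all the following hold, and $F=0$ otherwise:

- ESL obtains $e$, and $j$ has exactly $n$ reviews in $x(e)$;
- $\pi$ has at most $n$ reviews of $j$ before round $t$;
- $e$ is offered at $t$.

When these conditions hold, neither run has read more than $n$ reviews of $j$ by the time they are verified. Changing $w_j$ and the later reviews of $j$ therefore leaves $F$ unchanged. So $F$ is a function of the other entrants' data, the first $n$ reviews of $j$, and the randomness of the customers and policies.

By independence, the conditional expectation of $Y_j$ given those variables is $h_j$ evaluated at $n$ reviews. Hence $\mathbb E[F\,h_j(x(e))]=\mathbb E[F\,Y_j]$.

For given $e,t,j$, at most one $n$ has $F>0$, and then $j\in J_t$. Sum over $n$ and $j$, then over the $\ell_t$ offered reviews, and finally over $t$. This bounds the second term of (10) by $\mathcal H$.

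**Second term.** By (9), only reviews obtained by $\pi$ contribute. By (8), the expected total is at most $\frac12\mathbb E\sum_t\lambda_t\sum_{i\in U_t}h_i$, with $h_i$ evaluated in the state of $\pi$. The same conditioning replaces $h_i$ by $Y_i$, giving at most $\mathcal H/2$.

**Third term.** Lemma 4.4 and (8) bound the expected total by $\mathcal S$.

Altogether ESL collects at most $\frac32\mathcal H+\mathcal P+\mathcal S$ in expectation. By (7), this is at most $\frac52\overline{\mathrm{Reg}}(\pi)$. ∎

## 5 Comparison to index policies

An *index* assigns each entrant a number computed from its prior and perceived weight. We also let it depend on the incumbents, on $c$ and on $m$. An *index policy* explores entrants of higher index first, breaking ties by label or uniformly at random.

**Theorem 5.1.** *Consider noiseless instances with $c=2$ and costly exploration, in which the priors have a common finite support and a common mean, and all entrants have the same perceived weight. Within this class:*

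*(a) computing an optimal assortment is NP-hard;*

*(b) no index policy is optimal for every instance, even with four entrants.*

The proof (Appendix C) makes high weights rare. To first order, all orders of exploration then have equal regret. To second order, an entrant matters through the similarity of its prior to the others, and these similarities can encode a graph. Thus, unless P = NP, the exact conclusion of [BDL26] cannot be extended to heterogeneous priors by a polynomial-time policy.

## 6 Conclusion

Heterogeneous priors make exact exploration intractable, but a policy that agrees with EFA under symmetry stays within a universal factor of the optimum, including under noisy reviews. We have not optimized the constant 45, and our hardness result leaves room for an approximation scheme. Other open directions are removing assumption (T), allowing unequal rewards, and treating reviews that never reveal quality exactly.

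## Appendix A Adjusted regret and termination (Lemma 2.1)

In a round, adjusted regret exceeds regret by $b\sum_{i\in U}(v_i-u_i)/(1+W(S))$. This is nonnegative. It is at most the probability of buying an unknown entrant with $v_i>w^\circ$, and these probabilities sum to at most $\Delta$ in expectation. This proves the two inequalities.

The state changes finitely often. Whenever an unknown entrant is offered, a review arrives with probability bounded below by a positive constant. Almost surely, then, the state eventually stays fixed and only known products are offered. If that state is not terminal, each later round has adjusted regret at least $1/(1+A_c)-b>0$. If this happens with positive probability, $\overline{\mathrm{Reg}}$ is infinite, and so is $\mathrm{Reg}$. ∎

## Appendix B Ties in noiseless instances (Lemma 4.4)

Entrants with $\theta_i\le w^\circ$ are never needed. Fix $\theta>w^\circ$, let $I=\{i:\theta_i=\theta\}$, and condition on all weights outside $I$. It suffices to prove the inequality for the entrants of $I$.

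Let $r$ be $c$ minus the number of products outside $I$ with weight at least $\theta$. Call $i\in I$ *top* if $w_i=\theta$, and let $M$ count the top entrants. Then $i$ is needed exactly when fewer than $r$ top entrants of $I$ precede it. We may assume $r\ge1$.

If $M<r$, then $\omega<\theta$, so all of $I$ is needed and $\pi$ reveals all of $I$. If $M\ge r$, then $\omega=\theta$ and $\beta$ equals a constant $\beta_0$ determined by the conditioning. The right side of the lemma minus the left side is therefore
$$\beta_0\sum_{i\in I}d_i\,\eta_i,\qquad\eta_i=\Pr(i\text{ is revealed})-\Pr(i\text{ is needed}).$$
An entrant with $\psi_i=0$ comes after all those with $\psi_j>0$. It is almost surely needed only when $M<r$, so $\eta_i\ge0$.

Consider the remaining entrants. Whether $i$ is revealed is independent of $w_i$, and so is whether it is needed. To reach a terminal state, $\pi$ must reveal at least $\min(r,M)$ top entrants.

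Take a suffix of the priority order, and let $M'$ count the top entrants before it. The policy reveals at least $(\min(r,M)-M')^+$ top entrants in the suffix. This is exactly the number of needed top entrants there. Taking expectations shows that every suffix sum of $\psi_i\eta_i$ is nonnegative. The ratios $d_i/\psi_i$ are positive and nondecreasing along the order, so summation by parts gives $\sum_id_i\eta_i\ge0$. ∎

## Appendix C Hardness and the failure of indices (Theorem 5.1)

In *min sum vertex cover*, one orders the vertices of a simple graph to minimize the sum, over edges, of the position of the earlier endpoint. Denote this sum by $\mathrm{cov}(\sigma)$ for an order $\sigma$. The problem is NP-hard [FLT04].

**Construction.** Take a graph with $n\ge3$ vertices and maximum degree $d\ge1$. Let $M=nd+3$. Give each vertex $i$ a set $K_i\subseteq\{2,\dots,M-2\}$ of size $d$. It contains one number for each incident edge, shared only with the other endpoint, and is padded with private numbers. Let $f_i$ be the indicator function of $K_i$. For small $\varepsilon>0$, define a distribution on $\{1,\dots,M\}$ by
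$$\nu_i(s)=\frac1M+\varepsilon\big(f_i(s-1)-2f_i(s)+f_i(s+1)\big).$$
Summation by parts gives, for integers $s\ge0$,
$$G_i(s):=\sum_{s'}\nu_i(s')(s'-s)^+=G(s)+\varepsilon f_i(s),\qquad\text{where }G(s)=\frac1M\sum_{s'=1}^M(s'-s)^+.$$
The values $G_i(0)$ and $\nu_i(M)$ do not depend on $i$. Neither does $\sum_s\nu_i(s)G(s)$, because $G$ has second difference $1/M$ on each $K_i$ and $|K_i|=d$.

Measure weights in units of $\varepsilon^6$. The incumbents have weights 2 and 1, and every entrant has perceived weight 1. With probability $\delta=\varepsilon^2$, entrant $i$ is a *success* and has weight $2+s$, with $s\sim\nu_i$. Otherwise its weight is 0.

Below, $O(\cdot)$ hides factors polynomial in $n$, and "const" denotes quantities that do not depend on the policy.

**Reduction to sequential rules.** Suppose a policy keeps its assortment fixed between reviews, always explores in non-terminal states, and exploits in terminal ones. An epoch between reviews costs $C(S)/\sum_{i\in U}v_i$. Since $\beta=1-O(\varepsilon^6)$, the regret is
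$$\mathbb E\sum_{\text{epochs}}\frac{W^\star-W(S)}{|U|}+O(\varepsilon^6).$$
For one entrant shown with the best known product, the summand is $(\omega-1)+(w_{(1)}-a_1)$. For two entrants, it is $(\omega-1)+(w_{(1)}-\omega)/2$.

The number $N$ of epochs is $n$, unless two weights equal to $M+2$ are found earlier. Each revelation gives that weight with probability $\delta/M$, so the law of $N$ does not depend on the policy. When $N<n$, we have $\omega=M+2$. Hence $\mathbb E[N(\omega-1)]$ is a constant.

A *sequential rule* $\tau$ reveals all entrants adaptively, one at a time. Let
$$R(\tau)=\mathbb E\sum_{r=1}^n\big(w_{(1)}-a_1^{(r)}\big),$$
where $a_1^{(r)}$ is the best known weight before step $r$. Following $\tau$ until a terminal state has regret $\text{const}+R(\tau)+O(\varepsilon^6)$.

Before the second success, $a_1-a_2\ge1$. By Jensen's inequality,
$$1/b-1\le\mathbb E[W^\star\mid x]\le a_1+a_2+O(\delta)<2a_1,$$
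with $1/b-1$ expressed in the same units. By Theorem 3.1(b), a deterministic stationary optimal policy therefore follows some sequential rule $\tau$ until the second success. The terms of $R(\tau)$ after that success contribute $O(\delta^3)$, while the policy's corresponding terms are nonnegative. So $\tau$ minimizes $R$ up to $O(\varepsilon^6)$.

**Expansion of $R$.** We have $R(\tau)=\text{const}-\sum_r(n-r)\,\mathbb E I_r$, where $I_r$ is the increase of $a_1$ at step $r$. Histories with no earlier success contribute a constant to $\mathbb EI_r$. Histories with at least two contribute $O(\delta^3)$.

Let $\sigma$ be the order that $\tau$ follows while all entrants fail. Suppose the first success occurs at step $p$ with value $2+s$, and let $\sigma'$ be the order followed until the next success. The later steps then contribute
$$\delta^2\,\nu_{\sigma(p)}(s)\sum_{r>p}(n-r)\,G_{\sigma'(r)}(s)+O(\delta^3).$$
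The sum is at most $\sum_{p<r<r'}\max\big(G_{\sigma(r)}(s),G_{\sigma(r')}(s)\big)$. Equality holds when $\sigma'$ sorts the remaining entrants by decreasing $G_j(s)$.

For distinct $i,j,k$,
$$\sum_s\nu_i(s)\max(G_j(s),G_k(s))=\text{const}+\frac\varepsilon M|K_j\cup K_k|+O(\varepsilon^2).$$
Here $|K_j\cup K_k|$ equals $2d-1$ if $jk$ is an edge, and $2d$ otherwise. An edge whose earlier endpoint has position $r$ appears for $r-1$ values of $p$. Consequently, the minimum of $R$ over rules with failure order $\sigma$ is
$$\text{const}+\frac{\varepsilon^5}M\,\mathrm{cov}(\sigma)+O(\varepsilon^6).$$
For a sufficiently small inverse-polynomial $\varepsilon$, the failure order of every deterministic stationary optimal policy minimizes $\mathrm{cov}$.

**Part (a).** An algorithm for optimal assortments defines such a policy, by Theorem 3.1(a). Calling it $n$ times, each time deleting the entrant just explored, produces an optimal order for the graph.

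**Part (b).** Take $n=4$, $d=2$, $K_1=\{2,3\}$ and $K_2=\{4,5\}$. In one instance, let $K_3=\{2,6\}$ and $K_4=\{3,7\}$. In another, let $K_3=\{4,6\}$ and $K_4=\{5,7\}$.

The first graph is a two-edge star centered at vertex 1, and the second is a two-edge star centered at vertex 2. Every optimal order starts at the center. Thus every optimal first assortment explores only entrant 1 in the first instance, and only entrant 2 in the second. These two entrants have the same indices in both instances, so no index policy is optimal for both. ∎
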